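\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[noadjust]{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Xt}{\tilde{\mathcal X}}
\newcommand{\Ut}{\tilde{\mathcal U}}
\newcommand{\zr}{\tilde z_{sr}}
\newcommand{\yr}{\tilde y_{sr}}

\begin{document}

\title{A Short Proof of Input-to-State Stability for Koopman-based Tracking MPC under Weak Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tracking model predictive control (MPC) with an artificial steady state is commonly analyzed by shifting the optimal solution, moving the artificial steady state by a tuned amount, and arguing by cases or by contradiction. We prove the input-to-state stability theorem of Wang, Yang, Pu and Manzie for Koopman-based tracking MPC without any of these steps. The hypotheses are bounded modeling errors, a unique steady pair for each admissible steady output, and weak controllability in the sense used by the original proof: admissible steady pairs can be reached within the horizon at quadratic cost. For the pairs selected by the controller, the cost constant must be less than twice the smallest eigenvalue of the state weight, which relaxes the original golden-ratio bound. The first-order optimality condition and the Cauchy--Schwarz inequality then give an explicit estimate on each interval of constant reference, with exponential decay and a gain that is linear in the modeling errors. A uniform local form of controllability also suffices, provided that the previous optimal steady pair stays reachable. Finally, a scalar example shows that the cost bound without any reachability does not imply the theorem.
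\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ifted} linear models bring convex optimization to the control of nonlinear systems. A finite-dimensional approximation of the Koopman operator, identified from data, can serve as the predictor in model predictive control (MPC) \cite{korda}. Such a predictor is seldom exact, so closed-loop guarantees have to account for its error. Robust schemes are available for linear \cite{zhang} and bilinear \cite{dejong} lifted models.

For changing references, a standard device is to optimize an artificial steady state together with the inputs. It was developed for linear systems in \cite{limon08} and for nonlinear systems in \cite{limon18}; see \cite{krupa} for a survey. In \cite{wang}, it was combined with a Koopman model and constraint tightening. The main theorem of that paper states that the resulting Koopman tracking MPC (KTMPC) is input-to-state stable (ISS) with respect to the optimal reachable steady output.

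The central difficulty in such results is to show that the artificial steady state cannot stall away from its target. In \cite{wang}, this is treated with two Lyapunov functions, a perturbed shift of the optimal solution, a lemma in plane geometry and two cases. Case distinctions are also used for the nominal data-driven scheme of \cite{berberich}. The shortest earlier argument known to us is \cite[Lemma 2]{koehler}, which builds on \cite{soloperto}. It bounds the distance between the artificial steady state and its target by the stage cost, using a contradiction and two small parameters chosen in turn. It covers nonlinear predictors but no disturbances. An ISS theorem for nonlinear predictors with robust terminal sets is given in \cite{polver}.

The contribution of this paper is a direct proof of \cite[Theorem 2]{wang}. We assume bounded errors, uniqueness of steady pairs, and reachability of steady pairs at quadratic cost, with a cost constant below twice the smallest eigenvalue of the state weight at the optimal pairs. Remark~\ref{rem:reading} matches these conditions with those of \cite{wang}. The proof exploits the convexity of the lifted problem, and has two steps.
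\begin{enumerate}
\item Differentiating the cost at the optimal solution, in the direction of a solution that ends at the target, shows that the tracking cost is at least a fixed fraction of the Lyapunov function.
\item Keeping the steady pair for one more time step reduces the tracking cost by a fixed factor, up to the modeling error.
\end{enumerate}
Together they show that the square root of one Lyapunov function contracts. There is no shifted solution, case distinction or parameter to tune. The type of bound in the first step is that of \cite{soloperto,koehler}, and convex combinations of feasible solutions already appear in \cite{berberich}. The second step is the two-stage estimate of MPC without terminal constraints \cite{tuna,gruene}. We have not found elsewhere the derivation of the first step from the optimality condition of the online problem.

Section~\ref{sec:problem} gives the system and its lifted model, and Section~\ref{sec:mpc} recalls the controller. The closed-loop results are in Section~\ref{sec:analysis}. Section~\ref{sec:example} examines the hypotheses on an example, and Section~\ref{sec:conclusions} concludes. No result of the cited papers is used in the proofs.

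\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|x\|_P^2=x^\top Px$. The Minkowski sum is $\oplus$, and the Pontryagin difference is $\mathcal A\ominus\mathcal B=\{a:\{a\}\oplus\mathcal B\subseteq\mathcal A\}$. A maximum of norms over an empty index set is zero.

\section{Problem Statement and Preliminaries}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
x(k+1)=f(x(k),u(k)),\qquad y(k)=Cx(k),
\end{equation}
where $f$ may be unknown. It must satisfy $x(k)\in\mathcal X$ and $u(k)\in\mathcal U$, where both sets are compact and convex, while $y$ tracks a piecewise constant reference $y_t$.

A Koopman model consists of a lifting function $\bm\psi$ and matrices $A$, $B$, $C_x$. With $z(k)=\bm\psi(x(k))$, its errors $w$ and $v$ are defined by
\begin{subequations}\label{eq:lifted}
\begin{align}
z(k+1)&=Az(k)+Bu(k)+w(k),\\
x(k)&=C_xz(k)+v(k).
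\end{align}
\end{subequations}
Setting $C_y=CC_x$, we have $y(k)=C_yz(k)+Cv(k)$.

\begin{assumption}[Bounded Errors]\label{as:errors}
There are compact convex sets $\mathcal W$ and $\mathcal V$ with $w(k)\in\mathcal W$ and $v(k)\in\mathcal V$ for all $k$.
\end{assumption}

\section{Koopman-based Tracking MPC}\label{sec:mpc}

This section restates the controller of \cite{wang} without change.

\subsection{Constraint Tightening}

Fix a horizon $N\ge1$ and a gain $K$, and put $A_K=A+BK$. With $\mathcal R(0)=\{0\}$ and $\mathcal R(j+1)=\mathcal R(j)\oplus A_K^j\mathcal W$, let
\begin{align*}
\Xt(j)&=\mathcal X\ominus\big(C_x\mathcal R(j)\oplus\mathcal V\big),&
\Ut(j)&=\mathcal U\ominus K\mathcal R(j).
\end{align*}
These sets are compact and convex. Their definition gives $\Xt(0)\oplus\mathcal V\subseteq\mathcal X$, $\Ut(0)=\mathcal U$, and
\begin{subequations}\label{eq:nest}
\begin{align}
\Xt(j+1)\oplus C_xA_K^j\mathcal W&\subseteq\Xt(j),\\
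\Ut(j+1)\oplus KA_K^j\mathcal W&\subseteq\Ut(j).
\end{align}
\end{subequations}

\subsection{Steady Manifold}

The admissible steady pairs $s=(z_s,u_s)$ form the closed convex set
\begin{multline*}
\mathcal S=\{(z_s,u_s): z_s=Az_s+Bu_s,\\
C_xz_s\in\Xt(N),\ u_s\in\Ut(N)\}.
\end{multline*}
The output of $s$ is $y_s=C_yz_s$. Given $y_t$ and a weight $S\succ0$, the \emph{target pair} $\tilde s=(\zr,\tilde u_{sr})$ minimizes $\|y_s-y_t\|_S^2$ over $\mathcal S$; Lemma~\ref{lem:steady} shows that it is well defined. Its output $\yr$ is the optimal reachable steady output. The \emph{offset cost}
\begin{equation*}
G(s)=\|y_s-y_t\|_S^2-\|\yr-y_t\|_S^2
\end{equation*}
is convex and nonnegative on $\mathcal S$, and $G(\tilde s)=0$.

\subsection{Tracking MPC Formulation}

A \emph{plan from $z$ to $s\in\mathcal S$} is a tuple $\pi=(\bar{\mathbf z},\bar{\mathbf u},s)$ such that, for $j=0,\dots,N-1$,
\begin{subequations}\label{eq:plan}
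\begin{align}
&\bar z(0)=z,\qquad \bar z(N)=z_s,\\
&\bar z(j+1)=A\bar z(j)+B\bar u(j),\\
&C_x\bar z(j)\in\Xt(j),\qquad \bar u(j)\in\Ut(j).
\end{align}
\end{subequations}
For weights $Q,R\succ0$, its \emph{tracking cost} is
\begin{equation*}
T(\pi)=\sum_{j=0}^{N-1}\big(\|\bar z(j)-z_s\|_Q^2+\|\bar u(j)-u_s\|_R^2\big).
\end{equation*}
The set $\Pi(z)$ of plans from $z$ to arbitrary pairs in $\mathcal S$ is closed and convex, and does not depend on $y_t$. At time $k$, KTMPC solves
\begin{equation}\label{eq:mpc}
\underset{\pi\in\Pi(z(k))}{\mathrm{minimize}}\quad T(\pi)+\|y_s-y_t\|_S^2 .
\end{equation}
Up to a constant, the objective is $T(\pi)+G(s)$. We denote a minimizer by $\pi^*(k)$, its entries by $\bar z^*(j;k)$, $\bar u^*(j;k)$ and $s^*(k)=(z_s^*(k),u_s^*(k))$, and its steady output by $y_s^*(k)$. The applied input is $u(k)=\bar u^*(0;k)$, so that
\begin{equation}\label{eq:next}
z(k+1)=\bar z^*(1;k)+w(k).
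\end{equation}

\section{Analysis of Closed-loop Properties}\label{sec:analysis}

Let $\lambda$ be the smallest eigenvalue of $Q$. Let $\mathcal Z$ be any set that contains the lifted states visited by the closed loop; it need not contain other states.

\begin{assumption}[Uniqueness of Steady Pairs]\label{as:unique}
The set $\mathcal S$ is nonempty, and different pairs in $\mathcal S$ have different outputs.
\end{assumption}

\begin{assumption}[Weak Controllability]\label{as:weak}
For each $s\in\mathcal S$ there is a scalar $\beta_u(s)$ such that every $z\in\mathcal Z$ with $C_xz\in\Xt(0)$ admits a plan $\pi$ from $z$ to $s$ with
\begin{equation}\label{eq:weak}
T(\pi)\le\beta_u(s)\|z-z_s\|^2 .
\end{equation}
\end{assumption}

\begin{assumption}[Cost Constant]\label{as:beta}
There is a scalar $\beta\in[\lambda,2\lambda)$ such that $\beta_u(s^*(k))\le\beta$ for every optimal steady pair produced by \eqref{eq:mpc}.
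\end{assumption}

\begin{remark}\label{rem:reading}
Assumptions \ref{as:errors}--\ref{as:beta} correspond to Assumptions 1, 6, 7 and 9 of \cite{wang}, where $\beta=\frac{1+\sqrt5}{2}\lambda$. Nonemptiness of $\mathcal S$ is needed there to define $\yr$. The other assumptions of \cite{wang} are not used below, and neither is the restriction in \cite[Lemma 3]{wang} that $S$ be a multiple of the identity.

The wording of \cite[Assumption 7]{wang} does not specify the input sequence in \eqref{eq:weak}. The proofs there take a feasible one to exist, and Assumption~\ref{as:weak} makes this explicit. Our stability proof needs such a plan from $z(k)$ to $\tilde s$, as does the proof of \cite[Lemma 2]{wang}. It also needs one from $z(k+1)$ to $s^*(k)$, as does \cite[Appendix C]{wang}. Reachability is a real restriction. Section~\ref{sec:example} shows that the theorem is false if it is dropped, and Corollary~\ref{cor:local} treats a local form.
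\end{remark}

\subsection{Lyapunov Candidate Function}

The first lemma concerns the steady pairs only. Its estimate is standard, cf.\ \cite{berberich}.

\begin{lemma}\label{lem:steady}
Under Assumption~\ref{as:unique}, $\mathcal S$ is compact, $\tilde s$ exists and is unique, and there is $c>0$, independent of $y_t$, such that
\begin{equation}\label{eq:steady}
\|z_s-\zr\|^2\le c\,G(s),\qquad s\in\mathcal S .
\end{equation}
\end{lemma}

\begin{proof}
The differences of points of $\mathcal S$ form a symmetric convex set, so each vector in their span is a multiple of one of them. Hence the linear map $(z,u)\mapsto C_yz$ is injective on this span, and $\|s-s'\|^2\le c\|y_s-y_{s'}\|_S^2$ on $\mathcal S$ for some $c>0$. The outputs lie in the bounded set $C\Xt(N)$, so $\mathcal S$ is compact and $\tilde s$ exists. Optimality of $\tilde s$ gives $(y_s-\yr)^\top S(\yr-y_t)\ge0$. Therefore $G(s)\ge\|y_s-\yr\|_S^2$, which yields \eqref{eq:steady} and uniqueness.
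\end{proof}

In particular, $\Pi(z)$ is compact, and \eqref{eq:mpc} has a minimizer whenever it is feasible. We then write $T^*(k)=T(\pi^*(k))$ and $G^*(k)=G(s^*(k))$, and use the single Lyapunov candidate
\begin{equation*}
V(k)=T^*(k)+G^*(k).
\end{equation*}
The quantity to be estimated is
\begin{equation*}
d(k)=\|z(k)-z_s^*(k)\|+\|z_s^*(k)-\zr\|,
\end{equation*}
which is at least $\|z(k)-\zr\|$. Put $M=\sqrt{1/\lambda+c}$.

\begin{lemma}\label{lem:key}
Let Assumption~\ref{as:unique} hold, and let $\pi$ be any plan from $z(k)$ to a pair $s\in\mathcal S$. Then
\begin{align}
d(k)&\le M\sqrt{V(k)},\label{eq:lower}\\
V(k)&\le G(s)+2\sqrt{T^*(k)\,T(\pi)}.\label{eq:key}
\end{align}
\end{lemma}

\begin{proof}
We omit the argument $k$. The first term of $T^*$ and \eqref{eq:steady} give $d\le\sqrt{T^*/\lambda}+\sqrt{cG^*}$, so \eqref{eq:lower} follows from the Cauchy--Schwarz inequality.

Write $T(\pi)=\|E\pi\|^2$ with $E$ linear, and set $e=E\pi$ and $e^*=E\pi^*$. For $\tau\in(0,1]$, the point $\pi^*+\tau(\pi-\pi^*)$ is a plan from $z(k)$. Optimality of $\pi^*$ and convexity of $G$ give
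\begin{equation*}
\|e^*\|^2\le\|e^*+\tau(e-e^*)\|^2+\tau\big(G(s)-G^*\big).
\end{equation*}
Subtracting $\|e^*\|^2$, dividing by $\tau$ and letting $\tau\to0$, we get
\begin{equation*}
2\|e^*\|^2+G^*\le G(s)+2e^\top e^*.
\end{equation*}
The left side is at least $V$, and $e^\top e^*\le\sqrt{T^*\,T(\pi)}$.
\end{proof}

\subsection{Theoretical Results}

We begin by checking that the closed loop is well defined.

\begin{theorem}[Recursive Feasibility]\label{th:rf}
Let Assumptions \ref{as:errors}--\ref{as:weak} hold, and let \eqref{eq:mpc} be feasible at $k=0$. Then, for any reference sequence, \eqref{eq:mpc} is feasible at every $k$, and $x(k)\in\mathcal X$, $u(k)\in\mathcal U$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rf}.
\end{proof}

The main result is the following quantitative form of \cite[Theorem 2]{wang}.

\begin{theorem}[Input-to-State Stability]\label{th:iss}
Let Assumptions \ref{as:errors}--\ref{as:beta} hold, and let \eqref{eq:mpc} be feasible at $k=0$. Suppose that the reference equals $y_t$ at times $k_0,\dots,k$. Define $\beta_r=\max\{\beta_u(\tilde s),\lambda\}$ and
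\begin{equation*}
\rho=\sqrt{1-\frac{2-\beta/\lambda}{4\beta_rM^2}}\in(0,1).
\end{equation*}
Then
\begin{multline}\label{eq:iss}
d(k)\le M\sqrt{\beta_r}\,\rho^{k-k_0}\|z(k_0)-\zr\|\\
+\frac{M\sqrt\beta}{1-\rho}\max_{k_0\le i<k}\|w(i)\|,
\end{multline}
and both $\|y(k)-\yr\|$ and $\|y(k)-y_s^*(k)\|$ are at most
\begin{equation}\label{eq:output}
\|C_y\|\,d(k)+\|C\|\,\|v(k)\|.
\end{equation}
In particular, if the reference is constant from $k_0$ on, then $y(k)$ converges to the ball centered at $\yr$ with radius
\begin{equation*}
\frac{\|C_y\|M\sqrt\beta}{1-\rho}\sup_{i\ge k_0}\|w(i)\|+\|C\|\sup_{i\ge k_0}\|v(i)\|.
\end{equation*}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:iss}.
\end{proof}

\begin{remark}
The estimate applies on each interval of a piecewise constant reference, with no dwell-time condition. Its constants depend on $y_t$ only through $\beta_u(\tilde s)$. For an exact model, it gives exponential convergence to $\yr$.
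\end{remark}

In tracking MPC, reachability is often required only near each steady state \cite{limon18,koehler}. Theorem~\ref{th:iss} does not depend on the next corollary, which shows that the same two lemmas cover this setting.

\begin{corollary}[Local Controllability]\label{cor:local}
Let Assumptions \ref{as:errors}, \ref{as:unique} and \ref{as:beta} hold, and let \eqref{eq:mpc} be feasible at $k=0$. Replace Assumption~\ref{as:weak} by the following conditions.
\begin{enumerate}
\item[(L)] There are $\varepsilon,\bar\beta>0$ and scalars $\beta_u(s)\le\bar\beta$, $s\in\mathcal S$, with this property. If $z\in\mathcal Z$ and $C_xz\in\Xt(0)$, then a plan from $z$ to $s$ satisfying \eqref{eq:weak} exists whenever $\|z-z_s\|\le\varepsilon$, and also whenever any plan from $z$ to $s$ exists.
\item[(P)] At every $k$, there is a plan from $z(k+1)$ to $s^*(k)$.
\end{enumerate}
Then the conclusions of Theorems \ref{th:rf} and \ref{th:iss} hold, with other constants $\beta_r>0$ and $\rho\in(0,1)$. Condition (P) is automatic if $A_K^N\mathcal W=\{0\}$.
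\end{corollary}

\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\begin{remark}\label{rem:gap}
The proof of \cite[Theorem 1]{wang} asserts (P) for any stabilizing $K$. However, its candidate ends at $z_s^*(k)+AA_K^{N-1}w(k)$, which need not satisfy the terminal equality. Case (iii) of Section~\ref{sec:example} shows that feasibility can indeed be lost under the hypotheses listed in that theorem. For this reason Theorem~\ref{th:rf} uses Assumption~\ref{as:weak}, which is among the hypotheses of \cite[Theorem 2]{wang}.
\end{remark}

\section{Numerical Example}\label{sec:example}

Consider $f(x,u)=2x+u+\omega$ with a constant $\omega\ge0$, and the model $\bm\psi(x)=x$, $A=2$, $B=C=C_x=1$. The unperturbed system is used in \cite{limon24} to illustrate loss of controllability at active constraints. Take $\mathcal X=[-2,2]$, $\mathcal W=[-\omega,\omega]$, $\mathcal V=\{0\}$, $N=1$, $K=-3/2$, $Q=S=1$, $R=1/8$ and $y_t=0$. Then $A_K=1/2$, $u_s=-z_s$ and $\yr=0$. A plan from $z$ to $s$ must use $\bar u(0)=z_s-2z$, and it costs
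\begin{equation*}
T(\pi)=\tfrac32(z-z_s)^2 .
\end{equation*}
Thus every plan satisfies \eqref{eq:weak} with $\beta_u=3/2<\frac{1+\sqrt5}{2}$. The cases below differ in which plans exist.

\textbf{(i)} Let $\mathcal U=[-6,6]$ and $\omega\le0.2$. Every admissible pair is reachable from every $z\in\mathcal X$, so Theorem~\ref{th:iss} applies. The optimizer is $z_s^*=0.6z$, the closed loop is $z(k+1)=0.6z(k)+\omega$, and $y(k)\to2.5\omega$. The linear order of the gain in \eqref{eq:iss} is therefore the best possible.

\textbf{(ii)} Let $\mathcal U=[-1,1]$ and $\omega=0$. Admissible pairs have $|z_s|\le1$, and the only plan from $z=1$ stays at $1$. Starting there, $y(k)=1$ for all $k$, although the model is exact and $\yr=0$. Hence the stability theorem fails if \eqref{eq:weak} is read only as a bound on plans that happen to exist.

\textbf{(iii)} Let $\mathcal U=[-1,1]$ and $\omega=0.2$. Now $\Ut(1)=[-0.7,0.7]$, admissible pairs have $|z_s|\le0.7$, and \eqref{eq:mpc} is feasible exactly when $|z|\le0.85$. Condition (L) holds with $\varepsilon=0.15$. From $z(0)=0.85$ the only feasible input is $-1$, which gives $z(1)=0.9$, and feasibility is lost. Hence (P) cannot be omitted from Corollary~\ref{cor:local}.

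\section{Conclusions}\label{sec:conclusions}

Under bounded modeling errors, uniqueness of steady pairs and weak controllability with $\beta<2\lambda$, input-to-state stability of KTMPC follows from one optimality inequality and a one-step cost comparison. The resulting estimate is explicit and linear in the errors. The argument relies on the convexity of the lifted problem, and we do not claim it for bilinear or nonlinear predictors. Whether a similar first-order argument shortens the analysis of those schemes is a question for future work.

\appendices

\section{Proof of Theorem \ref{th:rf}}\label{app:rf}

Suppose that \eqref{eq:mpc} is feasible at time $k$. Then $u(k)\in\mathcal U$ and $x(k)\in\Xt(0)\oplus\mathcal V\subseteq\mathcal X$. Moreover $C_x\bar z^*(1;k)\in\Xt(1)$; for $N=1$ this follows from $s^*(k)\in\mathcal S$. By \eqref{eq:next} and \eqref{eq:nest}, $C_xz(k+1)\in\Xt(0)$. Assumption~\ref{as:weak} now provides a plan from $z(k+1)$, whatever the reference, and induction finishes the proof. \qed

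\section{Proof of Theorem \ref{th:iss}}\label{app:iss}

By Theorem~\ref{th:rf}, Assumption~\ref{as:weak} applies at every closed-loop state. Since $\beta_rM^2\ge1$ and $0<2-\beta/\lambda\le1$, we have $\rho\in(0,1)$. All times below lie in the interval on which the reference is $y_t$.

\textbf{(i) The tracking cost is a fixed fraction of $V$.}
Take a plan $\pi$ from $z(k)$ to $\tilde s$ that satisfies \eqref{eq:weak}. Since $G(\tilde s)=0$,
\begin{equation}\label{eq:upper}
V(k)\le T(\pi)\le\beta_r\|z(k)-\zr\|^2 .
\end{equation}
By \eqref{eq:lower}, the right side is at most $\beta_rM^2V(k)$. Hence \eqref{eq:key} gives $V(k)\le2M\sqrt{\beta_rT^*(k)V(k)}$, that is,
\begin{equation}\label{eq:fraction}
T^*(k)\ge\kappa V(k),\qquad \kappa=\frac1{4\beta_rM^2}.
\end{equation}

\textbf{(ii) Contraction.}
Put $a_j=\bar z^*(j;k)-z_s^*(k)$. The plan $\pi^*(k)$ minimizes $T$ among the plans from $z(k)$ to $s^*(k)$, so
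\begin{equation*}
\lambda\|a_0\|^2+\lambda\|a_1\|^2\le T^*(k)\le\beta\|a_0\|^2 .
\end{equation*}
The left inequality also holds for $N=1$, because then $a_1=0$. Eliminating $a_0$ gives $\beta\|a_1\|^2\le(\beta/\lambda-1)T^*(k)$. With \eqref{eq:fraction} and $\rho^2=1-(2-\beta/\lambda)\kappa$, we obtain
\begin{equation*}
\beta\|a_1\|^2+G^*(k)\le V(k)-(2-\beta/\lambda)T^*(k)\le\rho^2V(k).
\end{equation*}
By \eqref{eq:next}, $z(k+1)-z_s^*(k)=a_1+w(k)$. Applying \eqref{eq:weak} from $z(k+1)$ to $s^*(k)$, and then the triangle inequality,
\begin{align*}
\sqrt{V(k+1)}&\le\sqrt{\beta\|a_1+w(k)\|^2+G^*(k)}\\
&\le\sqrt{\beta\|a_1\|^2+G^*(k)}+\sqrt\beta\,\|w(k)\|\\
&\le\rho\sqrt{V(k)}+\sqrt\beta\,\|w(k)\|.
\end{align*}

Iterating from $k_0$, with \eqref{eq:upper} at the initial time and \eqref{eq:lower} at the final time, proves \eqref{eq:iss}. The bound \eqref{eq:output} follows from $y=C_yz+Cv$, and the last assertion follows by letting $k\to\infty$. \qed

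\section{Proof of Corollary \ref{cor:local}}\label{app:local}

Condition (P) gives feasibility at all times, and the constraints hold as in Appendix~\ref{app:rf}. Given \eqref{eq:fraction}, part (ii) of Appendix~\ref{app:iss} uses only plans that (L) and (P) supply. It therefore suffices to recover $V\le\beta_r\|z-\zr\|^2$ and $T^*\ge\kappa V$ for some $\beta_r>0$ and $\kappa\in(0,1)$. We omit the argument $k$. Let $D$ and $\bar G$ be the maxima of $\|z_s-\zr\|$ and $G(s)$ over $\mathcal S$.

Put $r=\|z-\zr\|$. If $r\le\varepsilon$, then (L) gives $V\le\bar\beta r^2$. Otherwise,
\begin{equation*}
V\le\beta(r+D)^2+\bar G\le\big(\beta(1+D/\varepsilon)^2+\bar G/\varepsilon^2\big)r^2 .
\end{equation*}
This is the first bound.

If $\|z-z_s^*\|>\varepsilon/2$, then $T^*\ge\lambda\varepsilon^2/4$, and hence $V\le\big(1+4\bar G/(\lambda\varepsilon^2)\big)T^*$. Otherwise, as in \cite{limon18}, move the steady pair towards the target: let $s=(1-\sigma)s^*+\sigma\tilde s$ with $\sigma=\varepsilon/(\varepsilon+2D)$. Then
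\begin{equation*}
\|z-z_s\|\le\min\{\varepsilon,M\sqrt V\},\qquad G(s)\le(1-\sigma)V .
\end{equation*}
Now (L) and \eqref{eq:key} give $\sigma V\le2M\sqrt{\bar\beta\,T^*V}$, so $T^*\ge\sigma^2V/(4\bar\beta M^2)$. This is the second bound.

Finally, suppose that $A_K^N\mathcal W=\{0\}$. We use the standard candidate of constraint tightening \cite{chisci}; see \cite{schildbach} for deadbeat designs. Extend $\pi^*(k)$ by $\bar u^*(N;k)=u_s^*(k)$ and $\bar z^*(N+1;k)=z_s^*(k)$, and set
\begin{align*}
\bar z(j)&=\bar z^*(j+1;k)+A_K^jw(k),&&0\le j\le N,\\
\bar u(j)&=\bar u^*(j+1;k)+KA_K^jw(k),&&0\le j<N.
\end{align*}
This trajectory starts at $z(k+1)$ and obeys the nominal dynamics. It satisfies the tightened constraints by \eqref{eq:nest}, and ends at $z_s^*(k)+A_K^Nw(k)=z_s^*(k)$. Thus (P) holds. \qed

\end{document}
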